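# The cost of non-monotonicity when many treatments share an index

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well an individualized treatment regime can be learned when $m$ treatments act through a common index and every pairwise treatment difference has at most $K$ roots. We consider an equally randomized trial with $n$ patients, outcomes in $[-1,1]$, and bounded covariates of fixed dimension with bounded index densities. For fixed $K$, as $m\to\infty$ and $n/(m^2\log m)\to\infty$, the minimax regret is asymptotic to $(2m\log N/n)^{1/2}$. Here $N$ is the number of Davenport–Schinzel sequences of order $K$ on $m$ letters. We then show that every limit point of $\log N/(m\log m)$ equals $\{1+O(1/K)\}2^{K-2}/K$. Thus the required sample size, which is linear in $K$ for two treatments, is exponential in $K$ in the limit of many treatments. The lower bound holds even when the index and the baseline outcome are known. It uses smooth curves with simple roots, whose slopes are not bounded away from zero.

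## 1. Introduction

The treatment that serves one patient best may serve another poorly, and a treatment regime uses covariates to choose among the options. A convenient way to model this choice is to let treatment effects depend on one linear index of the covariates. With two treatments and a monotone treatment difference, the optimal regime is a threshold rule (Fan et al., 2017).

Ghosh et al. (2021) replace monotonicity by smoothness and, in their Condition (C8), allow the difference to have $K$ simple roots. They estimate the index and the optimal value at the root-$n$ rate, and each root at the rate $n^{-2/5}$. They propose multiple treatments sharing one index as a further step. Models of that form have been used by Park et al. (2020). We ask how far the finite-root condition can carry this extension.

With two treatments, the worst-case regret is of order $(K/n)^{1/2}$, in line with the theory of Kitagawa and Tetenov (2018) and Athey and Wager (2021). With several treatments, there are upper bounds through the entropy of the class of regimes (Zhou et al., 2023) and lower bounds through its Natarajan dimension (Kato et al., 2024). In the shared-index model, the successive optimal treatments form a sequence of the kind introduced by Davenport and Schinzel (1965). The maximal length $L$ of such sequences is well understood (Hart and Sharir, 1986; Nivasch, 2010; Pettie, 2015), and it bounds the Natarajan dimension when the index is known. Arguments based on length lead to the orders $(mL/n)^{1/2}$ and $(mL\log m/n)^{1/2}$. We show that neither is the minimax rate when $K\ge3$.

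The relevant quantity is the number of these sequences. Sequences of order two were enumerated by Mullin and Stanton (1972). Gunby and Pálvölgyi (2019) count the related pattern-avoiding set partitions by length, whereas our problem fixes the alphabet. We know of no earlier determination of how that count grows with the order. The closest construction is due to Wellman and Pettie (2018), who double the number of occurrences of each letter with each unit increase in the order. Each of their steps also replaces the block size by its square root, which cancels the gain when one counts orderings within blocks.

In this paper, we first express the minimax regret, including its leading constant, through the number of Davenport–Schinzel sequences. We then determine the exponent of that number up to a factor $1+O(1/K)$. Suppose the conditions of Sections 2 and 3 hold, $K$ is fixed, $m\to\infty$ and $n/(m^2\log m)\to\infty$. The minimax regret is then
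$$
\{1+O(1/K)+o(1)\}\; m\left(\frac{2^{K-1}\log m}{K\,n}\right)^{1/2}. \tag{1}
$$
For large $K$, each additional root therefore nearly doubles the number of patients required.

Section 2 describes the model and an estimator that attains (1). Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Model and Estimation

Write $[m]=\{1,\dots,m\}$, with $m\ge2$. Let $X\in\mathbb R^d$ be the covariates, $A\in[m]$ the treatment, and $Y^{(a)}$ the potential outcome under treatment $a$. We consider the model
$$
E(Y^{(a)}\mid X)=\mu(X)+Q_a(\beta^{\rm T}X),\qquad a\in[m], \tag{2}
$$
where $\mu$, $\beta$ and $Q_1,\dots,Q_m$ are unknown, and $\beta$ lies in a known set $\Omega$. The error distribution may depend on $X$ and $a$. For $m=2$ this is the treatment difference model of Ghosh et al. (2021). We observe $n$ independent copies of $(X,A,Y)$.

**Assumption 1** (Consistency). $Y=Y^{(A)}$.

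**Assumption 2** (Equal randomization). $A$ is uniform on $[m]$ and independent of $X$ and the potential outcomes.

A regime is a measurable map $g:\mathbb R^d\to[m]$. Its value is $V(g)=EY^{(g(X))}$, and its regret is $\sup_{g'}V(g')-V(g)$.

A *change* in a word is a pair of adjacent unequal letters. Call a word over $[m]$ *admissible* if its restriction to any two letters has at most $K$ changes. A nonempty admissible word with no equal adjacent letters is a *Davenport–Schinzel (DS) sequence of order $K$*. Let $N=N_K(m)$ be the number of these sequences, and let $L=\lambda_K(m)$ be their maximal length. Our proofs use only the following bounds for fixed $K$, the second of which is due to Szemerédi (1974):
$$
m\le\lambda_K(m)=O(m\log^*m). \tag{3}
$$
Here $\log^*$ is the iterated logarithm.

Suppose the curves are continuous and each difference $Q_a-Q_{a'}$ has at most $K$ roots. Between an interval where $a$ is best and one where $a'$ is best, this difference vanishes. The successive best treatments therefore form a DS sequence, which suggests the following estimator.

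**Algorithm.**

*Step 1.* For each DS sequence $w=w_1\cdots w_J$, let $\mathcal G_w$ consist of the regimes
$$
g(x)=w_{1+\#\{i:\,t_i<\gamma^{\rm T}x\}},\qquad \gamma\in\Omega,\quad -1\le t_1\le\dots\le t_{J-1}\le1 .
$$

*Step 2.* Compute $\widehat V(g)=(m/n)\sum_{l=1}^nY_l\,I\{A_l=g(X_l)\}$.

*Step 3.* Return a maximizer $\widehat g$ of $\widehat V$ over $\bigcup_w\mathcal G_w$.

For measurability, $\gamma$ and the $t_i$ range over countable dense sets. Nothing is lost, because $V$ is continuous in these parameters under (R1) below.

## 3. Theoretical Properties

**Regularity Conditions.**

**(R1)** $\|X\|\le1$, and $\Omega$ is a nonempty subset of the unit ball. For each $\gamma\in\Omega$, the variable $\gamma^{\rm T}X$ has a density bounded by $\Lambda$.

**(R2)** All potential outcomes lie in $[-1,1]$.

**(R3)** The curves $Q_a$ are infinitely differentiable. For $a\ne a'$, the difference $Q_a-Q_{a'}$ has at most $K$ real roots, and its derivative is nonzero at each of them.

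Condition (R3) imposes the root condition of Ghosh et al. (2021) on every pair of treatments.

Fix any law of $X$ satisfying (R1). Let $\mathcal R=\mathcal R(n,m,K)$ be the minimax expected regret. The infimum is over all estimated regimes, and the supremum is over all models satisfying (2), Assumptions 1–2 and (R2)–(R3). Throughout, $d$ and $\Lambda$ are fixed.

Our first lemma shows that smoothness and simple roots exclude no admissible pattern. It adapts the classical realization of DS sequences as envelopes.

**Lemma 1.** *Let $w_1\cdots w_J$ be admissible, and cut $\mathbb R$ into $J$ intervals at $t_1<\dots<t_{J-1}$. For every small $\eta>0$ there are curves $q_a:\mathbb R\to[0,1]$ satisfying (R3) with the following property. If $t$ lies in the $i$th interval and is farther than $\eta$ from all cut points, then $|q_a(t)-I(a=w_i)|\le\eta$ for all $a$.*

The second lemma supplies the prior for the lower bound.

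**Lemma 2.** *There are a random admissible word $W_1\cdots W_{2L}$ and integers $k_1,\dots,k_{2L}\ge1$ such that, given the preceding letters, $W_i$ is uniform on a set of $k_i$ letters. Its entropy $H=\sum_i\log k_i$ satisfies $H\ge c(\log N+L)$ for an absolute constant $c>0$. Moreover, $H\sim\log N$ whenever $L=o(\log N)$.*

**Theorem 1.** *Assume (2), Assumptions 1–2 and (R1)–(R3).*

*(i) For all $n\ge1$, $m\ge2$ and $K\ge1$,*
$$
\mathcal R\asymp\min\left[1,\{m(\log N+L)/n\}^{1/2}\right],
$$
*with constants depending only on $d$ and $\Lambda$.*

*(ii) Along any sequence with $L=o(\log N)$ and $m\log N=o(n)$,*
$$
\mathcal R\sim(2m\log N/n)^{1/2}.
$$

*The regime $\widehat g$ attains both upper bounds. Both lower bounds hold when $\beta$ is known and $\mu\equiv0$.*

For $m=2$ we have $L=K+1$ and $N=2(K+1)$, so part (i) recovers the order $(K/n)^{1/2}$ for $n\ge K$.

To describe large $m$, put $c_K^-=c_K^+=1$ for $K=1,2$. For $K\ge3$, put
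$$
c_K^-=1+\frac{2^{K-2}}{K-1},\qquad
c_K^+=2^{\lfloor K/2\rfloor}+G_K,\qquad
G_K=\max_{K/2<b<K}\frac{2^b(K-1-b)}{2b-K},
$$
where $b$ ranges over integers.

**Theorem 2.** *For every fixed $K\ge1$,*
$$
c_K^-\le\liminf_{m\to\infty}\frac{\log N_K(m)}{m\log m}
\le\limsup_{m\to\infty}\frac{\log N_K(m)}{m\log m}\le c_K^+ .
$$
*We have $c_3^-=c_3^+=2$, and $c_K^\pm=\{1+O(1/K)\}2^{K-2}/K$ as $K\to\infty$.*

The lower bound attaches a polynomial to each letter and evaluates it at the nodes of a binary tree. Each letter then lies in $2^{K-2}$ blocks, typically of size at least of order $m^{1/(K-1)}$. Every block can be ordered freely. The upper bound is an encoding argument. It uses the fact that two letters which alternate often outside an interval have a forced order inside it.

**Theorem 3.** *Assume (2), Assumptions 1–2 and (R1)–(R3). Fix $K$ and let $m\to\infty$. If $n=O(m^2\log m)$, then $\mathcal R$ is bounded away from zero. If $n/(m^2\log m)\to\infty$, then*
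$$
c_K^--o(1)\le\frac{n\mathcal R^2}{2m^2\log m}\le c_K^++o(1), \tag{4}
$$
*and hence (1) holds. Display (4) remains valid if a fixed positive bound is imposed on finitely many derivatives of the curves, provided $n$ grows sufficiently fast with $m$.*

In the setting of (4), $\mathcal R\sim m(2\log m/n)^{1/2}$ for both $K=1$ and $K=2$, while $\mathcal R\sim2m(\log m/n)^{1/2}$ for $K=3$. A second root is thus asymptotically free, and a third doubles the required sample size. For $K\ge3$, the number of pieces in the optimal regime can exceed $m$ by an unbounded inverse-Ackermann factor (Hart and Sharir, 1986). That factor does not appear in (4).

## 4. Discussion

A bound on the roots of each treatment difference is a much weaker restriction for many treatments than for two. The resulting cost does not come from nuisance estimation, since the propensity score, the baseline and the index are all known in our lower bound. No augmentation or robust estimating equation can remove it.

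Our results concern uniform guarantees. They do not conflict with the $n^{-2/5}$ rate of Ghosh et al. (2021), which holds for a fixed treatment difference. The least favorable curves here shrink with $n$, so a uniform lower bound on the slopes at the roots would give a different problem. Adaptive allocation would also give a different problem.

The limit in Theorem 2 is taken for fixed $K$, and our construction needs $m$ to be very large in terms of $K$. For each individual $K\ge4$, we have bounded the constant but have neither identified it nor shown that the limit exists. We have not studied the computation of $\widehat g$.

## Appendix

### A.1 Proof of Lemma 1

List the letters in order of first appearance, with unused letters last. For $i=1,\dots,J$, move $w_i$ to the front of the list. Then put $q_{a,i}=1$ if $a$ is first, and $q_{a,i}=\eta/k$ if $a$ is in place $k\ge2$.

Two letters exchange order only at a change of the word restricted to them. Hence the nonzero numbers $q_{a,i}-q_{a',i}$ change sign at most $K$ times as $i$ increases.

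Let $S$ be infinitely differentiable, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, with $S'>0$ in between. Set
$$
q_a(t)=q_{a,1}+\sum_{i<J}(q_{a,i+1}-q_{a,i})\,S\{(t-t_i)/\eta\}.
$$
For small $\eta$, the windows $[t_i-\eta,t_i+\eta]$ are disjoint. The difference $q_a-q_{a'}$ then has one simple root for each sign change above, and no other root. ∎

### A.2 Proof of Lemma 2

We use a many-letter form of the order-shattering argument of Anstee et al. (2002). For $\mathcal W\subset[m]^J$, call $(k_1,\dots,k_J)$ *attainable* if some random element of $\mathcal W$ has the conditional uniformity stated in the lemma.

There are at least $|\mathcal W|$ attainable vectors. To see this, let $\mathcal W_a$ be the set of tails of the words that begin with $a$. If a vector $k'$ is attainable for exactly $e$ of the sets $\mathcal W_a$, then $(1,k'),\dots,(e,k')$ are attainable for $\mathcal W$. Summing over $k'$ and using induction on $J$ proves the claim.

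Choose an attainable vector that maximizes $H=\sum_i\log k_i$. For every $s>1$,
$$
|\mathcal W|\le\sum_{k\in\mathbb N^J}\Big(e^H\Big/\prod_ik_i\Big)^s=e^{sH}\zeta(s)^J, \tag{A.1}
$$
where $\zeta$ is the Riemann zeta function.

Take $\mathcal W$ to be the set of all admissible words of length $J=2L$. Repeating letters and collapsing repetitions show that
$$
\max\left\{N,\binom{2L-1}{L-1}\right\}\le|\mathcal W|\le4^LN .
$$
In particular, $\log|\mathcal W|\ge(L/2)\log2\ge4L\log\zeta(5)$. Thus (A.1) with $s=5$ gives $H\ge(\log|\mathcal W|)/10\ge c(\log N+L)$.

If $L=o(\log N)$, then (A.1) gives $\liminf H/\log N\ge1/s$ for every $s>1$. Together with $H\le\log|\mathcal W|$, this yields $H\sim\log N$. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Put $f_g=mYI\{A=g(X)\}$, so that $Ef_g=V(g)$, $|f_g|\le m$ and $Ef_g^2\le m$. Let
$$
Z_w=\sup_{g\in\mathcal G_w}\{\widehat V(g)-V(g)\}.
$$
Since $\widehat V$ is unbiased at each fixed regime, the expected regret of $\widehat g$ is at most $E\max_wZ_w$.

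Fix $w$. Round $\gamma$ to an $\eta$-net of $\Omega$, and round the thresholds to a grid of spacing $\eta$. For rounded parameters $(\gamma,t)$, put $\nu(x)=\#\{i:|\gamma^{\rm T}x-t_i|\le2\eta\}$. By (R1), $E\nu(X)\le4\Lambda L\eta$.

All regimes with this rounding take their value at $x$ in a common set $\mathcal A(x)$ of at most $1+\nu(x)$ letters. Their functions $f_g$ therefore differ by at most $mI\{A\in\mathcal A(X),\nu(X)\ge1\}$, which has second moment at most $8m\Lambda L\eta$. Take $\eta=u^2/(32\Lambda L)$. Because the thresholds are ordered, there are at most $(3/\eta)^d(C/u^2)^L$ roundings. Hence the $L_2$ bracketing numbers of $\{f_g:g\in\mathcal G_w\}$ satisfy
$$
\log N_{[\,]}(u\sqrt m)\le CL\log(2/u),\qquad0<u\le1 .
$$

Lemma 3.4.2 of van der Vaart and Wellner (1996) applies to classes with $Ef^2<\delta^2$ and $|f|\le M$. It bounds the expected supremum of the centered sample mean by
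$$
C\left(\frac{\mathcal J}{\sqrt n}+\frac{M\mathcal J^2}{\delta^2n}\right),\qquad
\mathcal J=\int_0^\delta\{1+\log N_{[\,]}(u)\}^{1/2}du .
$$
With $\delta^2=2m$ and $M=m$, we obtain $EZ_w\le e_n:=C\{(mL/n)^{1/2}+mL/n\}$.

For centered functions bounded by $B$ and with variances at most $\sigma^2$, the inequality of Bousquet (2002) states that such a supremum $Z$ satisfies
$$
\Pr\big[Z\ge EZ+\{2t(\sigma^2+2B\,EZ)/n\}^{1/2}+Bt/(3n)\big]\le e^{-t}.
$$
Apply it with $B=2m$ and $\sigma^2=m$, take a union bound over the $N$ sequences, and integrate. This gives
$$
E\max_wZ_w\le e_n+\left\{\frac{2m(1+4e_n)(1+\log N)}n\right\}^{1/2}+\frac{m(1+\log N)}n .
$$
Since regret never exceeds $2$, both upper bounds follow.

**Reduction to step functions.** Fix $\beta$, set $\mu\equiv0$, and draw $W$ from Lemma 2. Cut the index axis into consecutive intervals $B_i$ of probabilities $p_i=\log k_i/H$, omitting the indices with $k_i=1$. Let $Y\in\{-1,1\}$ satisfy
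$$
E(Y\mid X,A,W)=\Delta\,I(A=W_i)\quad\text{when }\beta^{\rm T}X\in B_i. \tag{A.2}
$$
Our choices of $\Delta$ will satisfy $\Delta^2\le1/2$ and $n\Delta^2\le2mH$. For two $\pm1$ variables with means $u,v\in[0,\Delta]$, Taylor's theorem bounds the Kullback–Leibler divergence:
$$
{\rm kl}(u,v)\le\frac{(u-v)^2}{2(1-\Delta^2)}. \tag{A.3}
$$

Replace the step functions in (A.2) by the curves $\Delta q_a$ of Lemma 1, which gives a model in our class. Let $e(\eta)$ be the mean square over $X$ of the largest error $\max_a|q_a-I(a=W_i)|$, maximized over $W$. Then $e(\eta)\to0$ as $\eta\to0$.

By (A.3), the divergence between the two laws of the sample is at most $2mHe(\eta)$. By Pinsker's inequality, the expected regret of any procedure changes by at most
$$
\Delta\{2+(mH)^{1/2}\}e(\eta)^{1/2}. \tag{A.4}
$$
It therefore suffices to bound the Bayes regret under (A.2), and we may restrict attention to nonrandomized procedures.

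Let $\widetilde g$ be such a procedure. Let $\rho$ be the probability, averaged over $W$ and the data, that it gives a new patient the best treatment. Its Bayes regret is $\Delta(1-\rho)$.

**An information bound.** Let $\mathsf I_t$ be the mutual information between $W$ and $t$ observations, and put $\iota=\Delta^2/\{2m(1-\Delta^2)\}$. The increment $\mathsf I_{t+1}-\mathsf I_t$ is at most the expected divergence of the true law of the next observation from any prediction based on the first $t$.

Predicting mean zero bounds every increment by $\iota$. For $t\ge n$, we may instead predict the mean $\rho\Delta I\{A=\widetilde g(X)\}$. Its mean squared error is $\Delta^2(1-\rho^2)/m$. Thus (A.3) gives
$$
\mathsf I_{n'}\le n'\iota-(n'-n)\iota\rho^2\qquad(n'\ge n). \tag{A.5}
$$

**Lower bound in (i).** Given the data, let $\pi_i(a)$ be the conditional probability that $\widetilde g(X)=a$ when $\beta^{\rm T}X\in B_i$. Put $F=\sum_i\pi_i(W_i)\log k_i$, so that $EF=\rho H$.

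Suppose for a moment that $W$ is drawn independently of the data. Convexity then gives
$$
E\{k_i^{\pi_i(W_i)}\mid\text{data},W_1,\dots,W_{i-1}\}\le2-1/k_i\le k_i^{3/5},
$$
so that $Ee^F\le e^{3H/5}$ under independence. The variational formula for divergence yields $\rho H\le\mathsf I_n+3H/5$.

Choose $\Delta^2=\min\{1/2,\,mH/(5n)\}$. Then $\mathsf I_n\le H/5$, so $\rho\le4/5$ and the Bayes regret is at least $\Delta/5$. Lemma 2 completes part (i).

**Lower bound in (ii).** We compare $n$ with a slightly larger sample that reveals almost all the entropy of $W$. This follows the idea behind all-or-nothing transitions; see Niles-Weed and Zadik (2020). Fix $\delta,\epsilon\in(0,1/4)$ and set
$$
\Delta^2=2(1-\delta)mH/n\to0,\qquad n'=\lceil(1+\epsilon)n/(1-\delta)\rceil .
$$
For $k_i\ge2$, put $\nu_i=n'p_i/m$. Then $\nu_i\Delta^2/2\ge(1+\epsilon)\log k_i$.

Given $W_1,\dots,W_{i-1}$, estimate $W_i$ by the candidate $a$, among the $k_i$ possible ones, that maximizes
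$$
S_a=\sum_{l\le n'}Y_l\,I(\beta^{\rm T}X_l\in B_i,\ A_l=a).
$$
Let $x=(1-\epsilon/8)\nu_i\Delta$. For a wrong candidate, Bernstein's inequality gives
$$
\Pr(S_a\ge x)\le\exp\left\{-\frac{(1-\epsilon/8)^2\nu_i\Delta^2}{2(1+\Delta/3)}\right\}\le k_i^{-1-\epsilon/2}
$$
once $\Delta$ is small. For the right candidate, Chebyshev's inequality gives $\Pr(S_a<x)\le32/(\epsilon^2\log k_i)$.

The error probability multiplied by $\log k_i$ is therefore at most $C/\epsilon^2$. Fano's inequality and the chain rule give
$$
\mathsf I_{n'}\ge H-CL/\epsilon^2=\{1-o(1)\}H .
$$
On the other hand, $n'\iota=\{1+\epsilon+o(1)\}H$ and $(n'-n)\iota\ge\delta H$. By (A.5), $\rho^2\le\epsilon/\delta+o(1)$, uniformly over procedures. Letting $\epsilon\to0$ and then $\delta\to0$ proves part (ii). ∎

### A.4 Proof of Theorem 2: lower bound

For $K\le2$, use $N\ge m!$. Now let $K\ge3$ and $D=K-2$. Recursive doubling and polynomial evaluation both appear in Wellman and Pettie (2018). Here we order the evaluation points so that one real polynomial controls all levels of the recursion at once.

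**Construction.** Take the complete binary tree of depth $D$. Number its nodes $1,\dots,2^{D+1}-1$ so that each node follows its left subtree and precedes its right subtree. The root is $z_0=2^D$.

Put $q=\lceil m^{1/(D+1)}\rceil$. Fix $m$ distinct polynomials of degree at most $D$ with coefficients in $\{0,\dots,q-1\}$. Assign them bijectively to the letters, writing $p_a$ for the polynomial of $a$. Let
$$
P_a(z)=(z-z_0)p_a(z),
$$
which has degree at most $K-1$.

For a node $z$ and a set $S$ of letters, define a word $w(z,S)$ as follows. Partition $S$ by the value of $P_a(z)$, and list the classes $S_1,\dots,S_k$ in increasing order of that value.

- If $z$ is a leaf, write the classes one after another, each in an arbitrary order. Call these classes *blocks*.
- If $z$ has left and right children $z^-$ and $z^+$, write
$$
w(z^-,S_1)\,w(z^+,S_1)\cdots w(z^-,S_k)\,w(z^+,S_k).
$$

**Admissibility of $w(z_0,[m])$.** Fix $a\ne a'$, and put $U=P_a-P_{a'}\not\equiv0$. Let $s_1<\dots<s_t$ be the internal nodes such that $U$ vanishes at the node and at all its ancestors. The root is one of them. Their children outside this list are $t+1$ nodes $f_0,\dots,f_t$, and our numbering gives
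$$
f_0<s_1<f_1<\dots<s_t<f_t .
$$

The word restricted to $\{a,a'\}$ is a concatenation of $t+1$ pieces, one for each $f_i$. In each piece, all copies of one letter precede all copies of the other. Put $\sigma_i=1$ if $a'$ comes first in piece $i$, and $\sigma_i=-1$ otherwise. Then $\sigma_iU(f_i)\ge0$, whatever orders were chosen in the blocks. The number of changes is $t+1+e$, where $e=\#\{i:\sigma_{i-1}=\sigma_i\}$.

Write $U(z)=\widetilde U(z)\prod_i(z-s_i)$ and $\tau_i=(-1)^{t-i}\sigma_i$. Then $\tau_i\widetilde U(f_i)\ge0$, and the sequence $\tau$ has exactly $e$ sign changes. So $\widetilde U$ alternates weakly in sign at $e+1$ points.

If $\deg\widetilde U<e$, the divided difference of $\widetilde U$ at these points vanishes. Its terms all have the same weak sign, so $\widetilde U$ vanishes at all $e+1$ points, which is impossible. Hence $e\le\deg\widetilde U\le K-1-t$, and there are at most $K$ changes.

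**Counting.** The word has length $2^Dm$. The positions and sizes of its blocks do not depend on the bijection or on the orders chosen.

For each leaf, the blocks partition $[m]$ according to the values of $P_a$ at the $D$ nonroot nodes on the path to that leaf. There are thus at most $B=(C_Kq)^D$ blocks for each leaf. By the multinomial theorem, they can be ordered internally in at least $m!/B^m$ ways.

The blocks containing $a$ reveal $P_a$ at all $2^{D+1}-1\ge K$ nodes, so the word determines the bijection. We therefore obtain at least $m!\,(m!/B^m)^{2^D}$ distinct admissible words. Collapsing repetitions maps at most $2^{2^Dm}$ of them to any one DS sequence. Thus
$$
\log N\ge\left(1+\frac{2^D}{D+1}\right)m\log m-O_K(m).\qquad∎
$$

### A.5 Proof of Theorem 2: upper bound

First let $K\le2$. Call a letter open from its first occurrence to its last. Every occurrence other than a first one must belong to the most recently opened letter that is still open, since otherwise three changes arise. A sequence is therefore determined by the order of first appearances and by marks on the first and last occurrences. Hence $N\le m!\,4^{L+1}$, which suffices by (3).

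Now fix $K\ge3$, write $\lg=\log_2$, and put $h=\lfloor K/2\rfloor$. We encode every DS sequence in $\{c_K^++o(1)\}m\lg m$ bits. Constants may depend on $K$, and a cost of $o(m\lg m)$ bits is called *negligible*.

We use the following observation.

**Fact.** Suppose $a\ne a'$ both occur in each of $p$ disjoint intervals of positions, numbered consecutively from left to right. Choose one occurrence of each letter in interval $i$. Let $\sigma_i$ be the sign of the position of $a$ minus that of $a'$. Then $p\le K$, and the sequence $(-1)^i\sigma_i$ has at most $K-p$ sign changes.

Indeed, the chosen occurrences form a subsequence with $p+\#\{i:\sigma_i=\sigma_{i+1}\}$ changes.

**Step 1: trees.** Put
$$
r=\lfloor\lg m-2^{K+1}\lg\lg m\rfloor,\qquad\ell=\lceil L/2^r\rceil .
$$
By (3), $\ell\ge(\lg m)^{2^{K+1}}$ and $\lg\ell=O(\lg\lg m)$.

Record the length of the sequence. Split its positions into $2^r$ consecutive cells of length $\ell$, allowing the last ones to be short or empty. Regard the cells as the leaves of a binary tree. Each binary string $u$ of length at most $r$ is then a node and represents an interval $I_u$ of positions.

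Let $T_a$ be the tree of nodes $u$ such that $a$ occurs in $I_u$. Once all the $T_a$ are known, each position has at most $\ell$ possible letters. The remaining $O(L\lg\ell)$ bits are negligible, so it suffices to encode the trees.

A *fork* of $T_a$ is a node with both children in $T_a$. Two letters cannot have $K$ common forks. Otherwise, the paths to the children of those forks would form a tree with at least $K+1$ leaves, and both letters would occur in $K+1$ disjoint intervals.

**Step 2: exceptional letters and shapes.** Call $a$ *exceptional* if $T_a$ has $K$ forks on one path from the root. Those forks are determined by the deepest one and the depths of the others. By Step 1, there are at most $2^rr^{K-1}\le m/\lg m$ exceptional letters.

Record which positions hold exceptional letters, and which of these repeat the preceding exceptional letter. Then record the DS sequence obtained from these letters by collapsing repetitions. By (3), the total cost is $O(m\log^*m)$, which is negligible.

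Cut every remaining nonempty tree at its forks into *segments*. The segment with the empty address runs from the root to the first fork or leaf. The segment with address $\alpha\in\{0,1\}^b$ is entered by taking the turns $\alpha_1,\dots,\alpha_b$ at successive forks. It runs from the $b$th fork to the next fork or leaf. We identify a segment with the binary string read along it. All addresses have length at most $K-1$.

The *shape* of a letter is its set of addresses together with the lengths of its segments. There are at most $(r+2)^{2^K}$ shapes, so recording all shapes is negligible.

We now encode the segments in order of increasing address length $b$. Those with $b\le h$ are written out in full. They are covered by at most $2^h$ paths from the root, so they cost at most $2^hr$ bits per letter.

**Step 3: separation scales.** Fix a shape and one of its addresses $\alpha$, of length $b>h$. In this step and the next, consider only the $m_0$ letters of this shape.

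For such a letter $a$, let $u_a$ be the fork where segment $\alpha$ starts, and let $u_a'$ be the node where it ends. The decoder knows $u_a$ and must learn $u_a'$.

For $i<b$, let $o_{a,i}$ be the *side segment* with address $(\alpha_1,\dots,\alpha_{i-1},1-\alpha_i)$, and let $x_i$ be its length. These segments are already known. Write $o_a^s$ for the list of their first $s$ bits, taking the whole segment when it is shorter.

Let $\xi_a$ be the least integer $s\ge0$ such that at most $\ell$ letters share the pair $(u_a,o_a^s)$. Define $\xi_a'$ in the same way, with $u_a'$ in place of $u_a$.

Suppose $s\ge x_i$ for at least $K-b$ indices $i<b$. If one of these side segments ends at a leaf, then all letters sharing $(u_a,o_a^s)$ occur in one cell. Otherwise they have at least $b+(K-b)=K$ common forks. In either case there are at most $\ell$ of them. Since $b-1\ge K-b$, it follows that $\xi_a'\le\xi_a\le r$. It also follows that
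$$
s<\xi_a\quad\Longrightarrow\quad\#\{i<b:x_i>s\}\ge2b-K. \tag{A.6}
$$

If the address $\alpha c$ extends $\alpha$ by one turn, its starting fork is $u_a'$, and its list of side segments contains the present list. Displaying the dependence on the address, we therefore have
$$
\xi_a(\alpha c)\le\xi_a'(\alpha)\le\xi_a(\alpha). \tag{A.7}
$$

**Step 4: encoding one segment.** Put $j=K-1-b$. We show that the nodes $u_a'$ can be encoded in $j\sum_a(\xi_a-\xi_a')$ bits, apart from an overhead whose sum over all shapes and addresses is negligible.

Let $s_a=\max(\xi_a'-1,0)$, and call $(u_a',s_a,o_a^{s_a})$ the *tag* of $a$. Letters with $\xi_a'=0$ have at most $2^r$ distinct tags. For any other letter, more than $\ell$ letters share $(u_a',o_a^{s_a})$. Hence there are at most $2^r+rm_0/\ell$ distinct tags.

Let $v_{a,i}$ be the integer whose binary digits are the bits of $o_{a,i}$ in places $s_a+1,\dots,\xi_a$, as far as these exist. Set $v_{a,i}=0$ if there are none. Then $0\le v_{a,i}<2^{\xi_a-s_a}$.

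Consider the intervals of the children not taken at the $b$ forks, together with the interval $I_{u_a\alpha_b}$ of the child taken at the last fork. These $b+1$ intervals are disjoint, and each contains $a$. Number them consecutively from left to right so that $I_{u_a\alpha_b}$ receives the number $0$. Let $\rho_i$ be the number of the interval not taken at fork $i$; it depends only on $\alpha$. Define
$$
c_{a,k}=\sum_{i=1}^{b-1}(-1)^{\rho_i}\rho_i^{\,k}\,v_{a,i},\qquad k=0,\dots,j .
$$
The *key* of $a$ is $(u_a,s_a,\xi_a,o_a^{s_a},c_{a,1},\dots,c_{a,j})$.

*Claim.* If $a$ and $a'$ have the same key and $v_a\ne v_{a'}$, then $c_{a,0}\ne c_{a',0}$. Moreover, $c_{a,0}<c_{a',0}$ implies $u_a'\le u_{a'}'$ in left-to-right order.

To prove this, put $\delta_i=(-1)^{\rho_i}(v_{a,i}-v_{a',i})$ for $1\le i<b$. Also put $\rho_0=0$ and $\delta_0=-\sum_{i\ge1}\delta_i$. Equality of the keys gives
$$
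\sum_{i=0}^{b-1}\delta_iP(\rho_i)=0\quad\text{for every polynomial }P\text{ of degree at most }j .
$$
Order the entries of the nonzero vector $\delta$ by $\rho_i$ and ignore zeros. There must be at least $j+1$ sign changes, since otherwise some such $P$ would match all the signs.

Now apply the Fact to the $b+1$ intervals, which are the same for both letters. Its sign sequence has at most $j$ changes. The side segments of the two letters share their first $s_a$ bits. So whenever $i\ge1$ and $\delta_i\ne0$, the sign at interval $\rho_i$ is that of $\delta_i$. Consequently $\delta_0\ne0$, and the sign at interval $0$ is opposite to that of $\delta_0$. That is, $\sigma_0={\rm sign}(c_{a,0}-c_{a',0})$. The occurrences of the two letters in interval $0$ lie in $I_{u_a'}$ and $I_{u_{a'}'}$ respectively, which proves the Claim.

The encoder writes two lists.

1. For each letter, in order of name, it writes $s_a$, $\xi_a$ and a rank. The rank is that of $u_a'$ among the at most $\ell$ letters sharing $(u_a,o_a^{\xi_a})$, with ties broken by name.
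2. It writes each distinct tag and its multiplicity. After the tag, it writes $(\xi_a,c_{a,1},\dots,c_{a,j})$ for each letter with that tag, without naming the letter.

From the first list and the known segments, the decoder computes every letter's key and $c_{a,0}$. The node $u_a'$ determines its ancestor $u_a$. Hence the second list gives, for each key, the multiset of nodes $u_a'$ belonging to letters with that key.

The decoder sorts the letters with a given key by $c_{a,0}$, and then by rank. By the Claim, letters tied in $c_{a,0}$ have the same $v_a$, so their ranks refer to the same group. The Claim also shows that the resulting order is nondecreasing in $u_a'$. Matching it with the sorted multiset recovers every $u_a'$.

Each $c_{a,k}$ takes $\xi_a-\xi_a'+O(1)$ bits. The remaining cost is
$$
O\{m_0\lg\lg m+(2^r+rm_0/\ell)\lg m\}.
$$
Summed over at most $(r+2)^{2^K}$ shapes and $2^K$ addresses, this is negligible by the choice of $r$.

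**Step 5: summation.** For a fixed letter $a$, it remains to bound
$$
\Sigma_a=\sum_{|\alpha|>h}(K-1-|\alpha|)\{\xi_a(\alpha)-\xi_a'(\alpha)\}.
$$
Descend $T_a$ from the root, tossing a fair coin at each fork. An address of length $b$ is visited with probability $2^{-b}$. Hence $\Sigma_a$ is the expectation of
$$
\sum_{\alpha\text{ visited},\ b=|\alpha|>h}\ \ \sum_{\xi_a'(\alpha)\le s<\xi_a(\alpha)}2^b(K-1-b). \tag{A.8}
$$

Let $x_1,x_2,\dots$ be the lengths of all the side segments along the random path. By (A.7), each integer $s$ appears at most once in (A.8). By (A.6) and the definition of $G_K$, its term is at most $G_K\#\{i:x_i>s\}$. Thus (A.8) is at most $G_K\sum_ix_i$.

A segment with a nonempty address is as likely to be a side segment as to lie on the path. The path has length $r$, so $E\sum_ix_i\le r$ and $\Sigma_a\le G_Kr$. The whole code therefore has length at most $(2^h+G_K)mr+o(m\lg m)$, as required.

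Finally, $G_3=0$, which gives $c_3^+=2$. In general, with $j=K-1-b$, the terms defining $G_K$ satisfy
$$
2^{K-2}\,\frac{j2^{1-j}}{K-2-2j}\le2^{K-2}\,j2^{1-j}\left\{\frac1K+\frac{(2j+2)(2j+3)}{K^2}\right\},
$$
because $K-2-2j\ge1$. For integers $j\ge0$, we have $j2^{1-j}\le1$, and $j^32^{-j}$ is bounded. Hence $c_K^+\le\{1+O(1/K)\}2^{K-2}/K$. Together with $c_K^-\le c_K^+$, this proves the last assertion. ∎

### A.6 Proof of Theorem 3

For fixed $K$, Theorem 2 and (3) give $\log N\asymp m\log m$ and $L=o(\log N)$. The first assertion follows from Theorem 1(i), and (4) follows from Theorem 1(ii) and Theorem 2.

For the last assertion, choose $\eta$ depending on $m$, $K$ and the law of the index, but not on $n$, so that (A.4) is at most $\Delta/m$. The curves $q_a$ then do not depend on $n$, while $\Delta\le(2mH/n)^{1/2}$. Once $n$ is large enough in terms of $m$, the curves $\Delta q_a$ satisfy the prescribed derivative bounds, and the lower bound applies. Restricting the model cannot increase the upper bound. ∎
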